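# Memorization as Gibbs Sampling: The Law of Malign Generalization in Diffusion Models with Fixed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional diffusion model that overfits can keep the conditional mean at new conditions while losing the variation around it. However, exact descriptions of this *malign generalization* concern sample sizes proportional to the dimension, where only a linear denoiser is learned. In this work, we identify the overfitted denoiser for non-Gaussian data. Overtraining transforms the true denoiser by running the Gibbs sampler that noises a sample and redraws it from the true posterior. The sampler waits at each point for as long as the model needs to fit a label there. We prove this non-asymptotically for gradient flow and ridge regression with general fixed features, up to an explicit approximation error. For random features with polynomially many samples, the number of Gibbs steps is geometric under ridge regression and Poisson under gradient flow at large width. It follows that overfitting lowers the temperature of the learned small-noise score, and that the remaining training curve determines the prediction variance at test conditions.

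## 1 Introduction

Diffusion models (Ho et al., 2020) learn to generate by regressing clean samples on noisy ones. In many conditional applications, each training condition comes with a single sample. A model with zero training loss must then ignore its noisy input at every training condition.

Kim and Lee (2026) studied what this does at *test* conditions. For random features and Gaussian data, they found that overparameterized models learn the conditional mean while their within-condition variance shrinks, and they named the effect malign generalization. Their explanation rests on the linear part of the denoiser, whose Jacobian is the same at training and test inputs. They note that this argument is unavailable for nonlinear denoisers, and they leave non-Gaussian data open.

For a multimodal conditional law, a loss of variance says little about what has been learned. The model might drop modes, sharpen them, or merge them. Two questions follow: (i) Which denoiser does an overfitted model compute at test inputs? (ii) How is that denoiser tied to the fitting of the training set and to the information in the condition?

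Let $f_\star$ be the true denoiser, and let $T$ be the Markov operator that draws a clean sample from the true posterior and noises it again. For wide random-feature models, our answer to (i) is
$$
\hat f\approx\rho\sum_{k\ge0}(1-\rho)^kT^kf_\star\quad\text{(ridge)},\qquad
\hat f\approx e^{-u(I-T)}f_\star\quad\text{(gradient flow)}.
$$
Here $\rho$ is the fraction of a training label left unfitted, and $u$ is proportional to training time. The training algorithm never samples from a posterior: $T$ arises from overfitting alone. We make the following contributions.

- Section 3.2 attaches to each data point a *memorization clock*, which records how fast the model fits a label there.
- Section 4.1 answers (i). For general features and data, the mean test denoiser and the training loss are those of the Gibbs sampler run on this clock. It also shows when a single trained model is close to the mean.
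- Section 4.2 computes the clock for random features with $d^\ell\ll n\ll d^{\ell+1}$ samples, for every $\ell$, without assuming Gaussian equivalence.
- Sections 4.3 and 4.4 derive malign generalization and a temperature law for non-Gaussian data, and answer (ii).
- Section 5 identifies the output of the full sampler when the sample has fixed dimension and the condition is high-dimensional.

### 1.1 Related work

**Memorization and generalization.** George et al. (2026) computed learning curves for random-feature score models, and Bonnaire et al. (2025) separated the time scales of generalization and memorization. Farghly et al. (2026) ruled out benign overfitting for unconditional models unless $n$ is exponentially large. Urfin et al. (2026) traced its failure to a growing bias. Kim and Lee (2026) treated conditional models and gave the interpretation of $\rho$ as an unfitted fraction.

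The closest dynamical result is due to Latourelle-Vigeant et al. (2026). For inner-product kernels with $n\asymp d$, they prove that the nonlinear part of the kernel averages over the noisy copies of each sample, and that this makes the model forget the data covariance. The same averaging drives our results. In their regime, the test denoiser is linear and the generated law is Gaussian. We describe the nonlinear denoiser that appears with more data.

**High-dimensional regression.** Morisset et al. (2026) derive deterministic equivalents for ridge regression with data augmentation in the proportional regime. Their equivalent reweights the mean part of the loss, as does our Lemma B.2. Our weights vary with the data point, as in the leave-one-out analysis of El Karoui (2018). Polynomial sample sizes were studied for ordinary regression by Ghorbani et al. (2021) and Mei et al. (2022). Our treatment of finite width follows Bai and Zhou (2008), Louart et al. (2018) and Jacot et al. (2020).

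**Noising and denoising chains.** The chain $T$ is a two-block Gibbs sampler, whose spectral theory is classical (Liu et al., 1994). It is used as a sampling algorithm by Bengio et al. (2013) and Lee et al. (2021). To our knowledge, it has not previously been connected with overfitting.

## 2 Preliminaries

**Diffusion process.** Let $w=(x,y)\sim P_{xy}$, with a square-integrable sample $x\in\mathbb R^{d_x}$ and a condition $y\in\mathbb R^{d_y}$. The unconditional case $d_y=0$ is allowed. Fix $t>0$ and put
$$
a=e^{-t},\qquad h=1-a^2,\qquad x_t=ax+\sqrt h\,\epsilon,\qquad \epsilon\sim\mathcal N(0,I).
$$
The network input is $z=(x_t,y)$, and $\pi_w$ is its law given $w$. A denoiser $f(z)$ defines the score $(af-x_t)/h$. Outputs are measured by $|x|^2=\|x\|_2^2/d_x$. We write $\|G\|^2=\mathbb E|G|^2$, with inner product $\langle\cdot,\cdot\rangle$.

**Gibbs sampler.** On $L^2(w,z)$, consider the orthogonal projections
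$$
\mathsf P=\mathbb E[\,\cdot\mid w],\qquad \mathsf B=\mathbb E[\,\cdot\mid z].
$$
The true denoiser is $f_\star=\mathsf Bx$. A *Gibbs step* from $w$ draws $z\sim\pi_w$ and then draws a new pair from the posterior given $z$. It leaves $y$ unchanged. Its transition operator is $S=\mathsf P\mathsf B$ on functions of $w$. The corresponding operator on functions of $z$ is $T=\mathsf B\mathsf P$. Both are self-adjoint with spectrum in $[0,1]$.

For a random integer $N\ge0$, define
$$
F_N=\mathbb E[T^N]f_\star. \tag{1}
$$
The two formulas in Section 1 are $F_{\mathrm{Geo}(\rho)}$ and $F_{\mathrm{Poi}(u)}$.

## 3 Problem setup

### 3.1 Data and feature model

Let $\phi$ map inputs into a separable Hilbert space $\mathcal H$, with $\|\phi(z)\|\le1$. We train
$$
f_A(z)=f_{\rm init}(z)+A\phi(z),
$$
where $A$ has $d_x$ rows in $\mathcal H$, and $|A|^2$ is their mean squared norm. This covers random features and scalar neural tangent kernels, however the condition enters them. Score prediction corresponds to $f_{\rm init}=x_t/a$. In error bounds we assume $\|x-f_{\rm init}\|\le1$. Rescaling $|\cdot|$ achieves this without changing the estimators.

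Given i.i.d. pairs $\mathcal D=(w_1,\dots,w_n)$, the training loss is
$$
\mathcal L(A)=\frac1n\sum_{i=1}^n\mathbb E_{\pi_{w_i}}|x_i-f_A(z)|^2 .
$$
The *ridge estimator* $\hat f^\nu$ minimizes $\mathcal L(A)+\frac\nu n|A|^2$, and $\hat V^\nu$ is the minimum value. The *gradient-flow estimator* $\hat f_\tau=f_{A(\tau)}$ solves
$$
\dot A=\sum_{i=1}^n\mathbb E_{\pi_{w_i}}[(x_i-f_A)\otimes\phi],\qquad A(0)=0,
$$
and $\hat L_\tau=\mathcal L(A(\tau))$.

High dimensionality enters through one small parameter, $\varepsilon=\eta+\omega+n^{-1/2}$, where
$$
\eta^2=\sup_w\sup_{\|b\|\le1}\operatorname{Var}_{\pi_w}\langle b,\phi\rangle,\qquad
\omega^2=\sup\big\{n\mathbb E\langle b,\phi\rangle^4:\ \|b\|^2+n\mathbb E\langle b,\phi\rangle^2\le1\big\}.
$$

**Lemma 3.1.** *Let $\phi$ be $\Lambda$-Lipschitz. Let $P_{xy}$ be a mixture, with weights at least $\pi_{\min}$, of laws with Poincaré constant at most $C_P$, where $C_P\ge1$. Then $\eta\le\Lambda$ and $\omega^2\le C_P\Lambda^2+1/(n\pi_{\min})$.*

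Under the usual normalization, $\Lambda=O(d^{-1/2})$ with $d=d_x+d_y$. Then $\varepsilon\to0$ as soon as $C_P=o(d)$ and $n\pi_{\min}\to\infty$. No upper bound on $n$ is needed.

**Proof techniques.** We show that adding one pair to the training set shifts the prediction by nearly the same amount on all its noisy copies, and that the relative size of this shift concentrates. This determines the ridge estimator. A contour integral in $\nu$, a device also used by Bodin and Macris (2021), then gives gradient flow.

### 3.2 Memorization clock

Add a pair $w_0=w$ to the training set. Let $\mathbf K$ be the operator with kernel $\langle\phi(z),\phi(z')\rangle$ on $\bigoplus_{i=0}^nL^2(\pi_{w_i})$. Let $\mathbf 1_i$ equal one on block $i$ and zero elsewhere. Define $\mu_w$ as the spectral measure of $\mathbf K$ at $\mathbf 1_0$, averaged over $\mathcal D$. It is a probability measure on $[0,\infty)$ with mean at most one.

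The *memorization time* $\Delta_w\in(0,\infty]$ has the law
$$
\mathbb P(\Delta_w>\tau)=\int e^{-\tau\xi}\mu_w(d\xi)=\mathbb E_{\mathcal D}\langle\mathbf 1_0,e^{-\tau\mathbf K}\mathbf 1_0\rangle .
$$
If the label of $w$ is shifted, this is the fraction of the shift still unfitted at time $\tau$. Its counterpart for ridge regression is
$$
\rho_\nu(w)=\int\frac{\nu}{\nu+\xi}\,\mu_w(d\xi)=1-\mathbb Ee^{-\nu\Delta_w}\ \ge\ \frac{\nu}{1+\nu}.
$$

### 3.3 Quantities of interest

Run the Gibbs sampler in continuous time: at each state $w$, wait an independent copy of $\Delta_w$ and then take one Gibbs step. Let $X_\tau$ be the $x$-component at time $\tau$. With $\mathbf e_\nu$ an independent exponential time of rate $\nu$, put
$$
g_\tau(w)=\mathbb E[X_\tau\mid\text{start at }w],\qquad g^\nu(w)=\mathbb E[X_{\mathbf e_\nu}\mid\text{start at }w].
$$
The predicted denoisers and losses are
$$
f_\tau=\mathsf Bg_\tau,\qquad f^\nu=\mathsf Bg^\nu,\qquad
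L_\tau=\langle x,g_{2\tau}-f_{2\tau}\rangle,\qquad V^\nu=\langle x,g^\nu-f^\nu\rangle. \tag{2}
$$
Thus $f_\tau(z)$ is the mean position at time $\tau$ of the sampler started from the posterior given $z$.

We also need the approximation error of the features and the spread of the clock:
$$
\alpha_\nu^2=\inf_A\Big\{\|f_A-f^\nu\|^2+\frac\nu n|A|^2\Big\},\qquad
\sigma_\nu^2=\mathbb E\Big[\operatorname{Var}_{\xi\sim\mu_w}\Big(\frac\nu{\nu+\xi}\Big)\,|x-\mathsf Pf^\nu|^2\Big].
$$
Finally, following Kim and Lee (2026), the *conditional-mean error* and the *prediction variance* are
$$
\mathrm{ME}(f)=\|\mathbb E[f-x\mid y]\|^2,\qquad \mathrm{PV}(f)=\|f-\mathbb E[f\mid y]\|^2.
$$

## 4 Main results

### 4.1 The denoiser at test inputs

Norms below are taken at a test input independent of $\mathcal D$. They also average over $\mathcal D$ when their argument depends on it.

**Theorem 4.1 (Overtraining runs the Gibbs sampler).** *There are a universal constant $C$ and a universal nondecreasing function $\Psi$, with $\Psi(0^+)=0$, such that the following holds. For $\tau>0$, put $\nu=1/\tau$ and*
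$$
\delta=(2+\tau)^C\varepsilon+\int_1^2\alpha_{c/\tau}\,dc,\qquad \bar\sigma=\int_1^2\sigma_{c/\tau}\,dc .
$$
*Suppose $\delta\le1$, and let $(\hat f,f)$ be either $(\hat f_\tau,f_\tau)$ or $(\hat f^\nu,f^\nu)$. Then:*

*(a) The mean denoiser satisfies $\|\rho_\nu\,(\mathbb E_{\mathcal D}\hat f-f)\|\le\Psi(\delta)$.*

*(b) The training losses satisfy $|\mathbb E\hat L_\tau-L_\tau|+|\mathbb E\hat V^\nu-V^\nu|\le\Psi(\delta)$.*

*(c) A single trained model satisfies*
$$
\mathbb E\big[\rho_\nu|\hat f-f|\big]+\frac{\|\hat f-f\|}{1+\tau}\le\Psi(\delta+\bar\sigma),
\qquad
\|\hat f^\nu-f^\nu\|\ge\sigma_\nu-\Psi(\delta).
$$

The theorem holds at finite size for every square-integrable data law. Since $\rho_\nu\ge1/(1+\tau)$, the weight can be dropped at bounded $\tau$. We keep it so that the theorem also applies to slow clocks. Part (c) shows that a single model follows the law when the clock has a sharp rate, and that the spread term cannot be removed.

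### 4.2 Random features with polynomially many samples

We now compute the clock for
$$
\phi(z)=\frac1{\sqrt p}\,\varrho(W\tilde z),\qquad \tilde z=\frac{(c_xx_t,\ c_yy)}{\sqrt d},
$$
where $W\in\mathbb R^{p\times d}$ has i.i.d. standard Gaussian entries. We let $d\to\infty$ under the following assumptions.

- *Data.* $P_{xy}$ is centered, has Poincaré constant $O(1)$, and satisfies $\mathbb E\|x\|_2^2=d_x$ and $\mathbb E\|y\|_2^2=d_y$.
- *Scaling.* $c_x,c_y\asymp1$, $c_x^2d_x+c_y^2d_y=d$, and $1-hc_x^2d_x/d\to q$.
- *Activation.* $\varrho$ is Lipschitz and nonconstant, with $|\varrho|\le1$. Its coefficients in the orthonormal Hermite basis $(H_k)$ are $\kappa_k$.
- *Sizes.* $d^\ell\ll n\ll d^{\ell+1}$ for an integer $\ell\ge1$, and $p/n\to r\in(0,\infty]$.

All quantities of Section 3 are taken conditionally on $W$. Split the variance of the high-degree features into a clean part and a noise part:
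$$
v_{\rm c}=\sum_{k>\ell}\kappa_k^2q^k,\qquad v_{\rm n}=\sum_{k>\ell}\kappa_k^2(1-q^k).
$$

At this sample size, the relevant approximants are polynomials of degree at most $\ell$. Let $\mathrm{Pol}(\ell,J)$ consist of the maps each of whose coordinates is a sum of at most $J$ terms $c\langle b,z\rangle^k$, with $|c|\le J$, $\|b\|_2=1$, $k\le\ell$ and $\kappa_k\ne0$. Set
$$
\beta_\ell=\inf_J\ \limsup_{d\to\infty}\ \sup_{0<\rho\le1}\ \operatorname{dist}_{L^2}\big(F_{\mathrm{Geo}(\rho)}-f_{\rm init},\ \mathrm{Pol}(\ell,J)\big).
$$

**Theorem 4.2 (The clock of random features).**

*(a) For every $\nu>0$, $\rho_\nu(w)$ converges in probability to a constant $\rho(\nu)$. For $r<\infty$, it is the root in $(0,1)$ of*
$$
v_{\rm c}\rho^2+\big[v_{\rm n}+r\nu+v_{\rm c}(r-1)\big]\rho-(v_{\rm n}+r\nu)=0. \tag{3}
$$
*For $r=\infty$, $\rho(\nu)=\nu/(\nu+v_{\rm c})$.*

*(b) Fix $\tau=1/\nu>0$ and suppose $\beta_\ell\le1/2$. For ridge regression, let $N\sim\mathrm{Geo}(\rho(\nu))$. For gradient flow, let $N$ count the renewals up to time $\tau$, where the waiting times have Laplace transform $1-\rho(\cdot)$. Then*
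$$
\rho(\nu)\,\mathbb E|\mathbb E_{\mathcal D}\hat f-F_N|\le\Psi(\beta_\ell)+o_{\mathbb P}(1). \tag{4}
$$
*The expected training losses agree, to the same accuracy, with (2) evaluated for these waiting times.*

*(c) If moreover $r=\infty$, then (4) holds with $\hat f$ in place of $\mathbb E_{\mathcal D}\hat f$, and for gradient flow $N\sim\mathrm{Poi}(v_{\rm c}\tau)$.*

*If $\beta_\ell=0$, the denoisers in (b) and (c) converge in $L^2$.*

The limiting clock does not depend on the data law. The data determine the chain, while the architecture and training determine how long it runs. The next lemma gives nonlinear, multimodal examples in which the error vanishes.

**Lemma 4.3.** *Let $f_{\rm init}$ be a fixed multiple of $x_t$.*

*(a) If $x\mid y\sim\mathcal N(By,\Sigma)$ with $\|B\|_{\rm op}=O(1)$, and $\kappa_1\ne0$, then $\beta_\ell=0$.*

*(b) Let $P^\circ$ be any fixed law of a pair that is centered, has unit coordinate variances, and satisfies a Poincaré inequality. Let $P_{xy}$ consist of $m\ge1$ independent copies of $P^\circ$, with $m'\ge0$ independent standard Gaussian coordinates appended to $y$, where $m+m'\to\infty$. If every $\kappa_k\ne0$, then $\beta_\ell\to0$ as $\ell\to\infty$.*

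In (b), $P^\circ$ can be any compactly supported law after an arbitrarily small Gaussian smoothing and standardization (Bardet et al., 2018). One admissible activation is $\varrho(s)=\cos(s-\pi/4)$.

### 4.3 Malign generalization and temperature

We now study the limiting denoiser $F_N$. Let $\psi(\theta)=\mathbb E\theta^N$, and let $\mathfrak s$ be the spectral measure of $S$ at $x-\mathbb E[x\mid y]$.

**Proposition 4.4 (Malign generalization).** *For every data law, $\mathfrak s(\{1\})=0$ and*
$$
\mathrm{ME}(F_N)=0,\qquad \mathrm{PV}(F_N)=\int\theta\psi^2\,d\mathfrak s,\qquad
\|x-F_N\|^2=\|x-f_\star\|^2+\int\theta(1-\psi)^2\,d\mathfrak s .
$$
*Hence, as $N$ increases stochastically, the prediction variance decreases and the test loss increases. If $N\to\infty$ in probability, then $F_N\to\mathbb E[x\mid y]$ in $L^2$.*

The two halves of malign generalization are thus two properties of the Gibbs sampler. The conditional mean survives because $P(\cdot\mid y)$ is stationary. The variance disappears because the chain forgets its starting point. The next result describes the score before this forgetting is complete.

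**Proposition 4.5 (Temperature).** *Let $s_\star$ and $s_N$ be the scores of $f_\star$ and $F_N$, and let $\mathbb EN<\infty$. Then*
$$
s_N=\mathbb E\sum_{k=0}^NT^ks_\star .
$$
*Fix the laws of $N$ and of $(x,y)$. If $x\mid y$ has a $C^1$ density with $\|\nabla_x\log p(x\mid y)\|<\infty$, then*
$$
s_N(x_t,y)\longrightarrow(1+\mathbb EN)\,\nabla_x\log p(x\mid y)\quad\text{in }L^2\text{ as }t\to0 .
$$

At small noise, the limiting score is therefore that of the tempered density $p(x\mid y)^{1+\mathbb EN}$. Under ridge regression, the temperature is the unfitted fraction $\rho$. Under gradient flow at large width, the inverse temperature is $1+v_{\rm c}\tau$.

### 4.4 Training loss and memorization

Write $V(\rho)$ for the ridge objective in (2) when $\rho_\nu\equiv\rho$. Write $L(u)$ for the training loss in (2) when the clock has the constant rate $v_{\rm c}$ and $u=v_{\rm c}\tau$.

**Proposition 4.6.** *The following hold for every data law.*

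*(a) The remaining training curve determines the prediction variance at test conditions:*
$$
\mathrm{PV}(F_{\mathrm{Poi}(u)})=2\int_u^\infty L(u')\,du'-L(u).
$$

*(b) $V(\rho)$ is nondecreasing in $\rho$. It cannot decrease when $y$ is replaced by a function of $y$ and independent randomness.*

*(c) If $x\mid y\sim\mathcal N(By,\Sigma)$, then $F_{\mathrm{Geo}(\rho)}$ is the true denoiser of $\mathcal N(By,\rho\Sigma)$, and*
$$
\frac{a^2}{h}V(\rho)=\frac1{d_x}\operatorname{tr}\big[a^2\rho\Sigma\,(hI+a^2\rho\Sigma)^{-1}\big].
$$

The model of Kim and Lee (2026) has $q=1-h/2$, and their ridge parameter is $\lambda=r\nu$. At $\ell=1$, our $v_{\rm c}$ and $v_{\rm n}$ are their $v_\ell^2$ and $s^2$. As $\lambda\to0$, equation (3) becomes their equation for $\rho_\star$, and (c) becomes their formula for $R_{\rm train}$. They obtain that formula assuming Gaussian equivalence. Here it is the Gaussian case of a proved limit for $d\ll n\ll d^2$.

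At fixed $\lambda$, the root of (3) decreases with $r$. By (b), a more informative condition reaches any given level of the limiting objective at a width no larger. Their conclusion about informative conditions therefore extends beyond Gaussian data.

## 5 The full reverse process

An *ancestral sampler* starts from $\mathcal N(0,I)$ and visits a fixed finite list of positive diffusion times. Each step adds nondegenerate Gaussian noise to a fixed linear combination of the state and the denoiser's output. The last step returns the denoiser's output.

**Corollary 5.1.** *Take the setting of Lemma 4.3(b) with $m=1$ and $r=\infty$. Train one model per diffusion time by gradient flow up to $\tau=u/v_{\rm c}$. At a test condition, let $\hat X$ be the output of an ancestral sampler using these models, and let $X^u$ be its output using $F_{\mathrm{Poi}(u)}$ at each time.*

*The two outputs can be coupled so that $\hat X-X^u\to0$ in probability as $d\to\infty$ and then $\ell\to\infty$. Moreover, $X^u\to\mathbb E[x\mid y]$ in probability as $u\to\infty$.*

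In the heavily overtrained limit, the generated sample is the conditional mean, even when that mean lies between the modes of the data.

## 6 Conclusion

We showed that overfitting a fixed-feature diffusion model transforms its test denoiser by the Gibbs sampler of the data. Width, ridge and training time set the length of the run. This one law accounts for the preserved mean, the lost variance, the lowered temperature and the training curve.

**Limitations and future work.** First, the features are fixed and each diffusion time has its own model, so feature learning is not covered. Second, the law is accurate only when the features approximate the predicted denoiser, as measured by $\alpha_\nu$. Our non-Gaussian examples achieve this as $\ell\to\infty$, with convergence in $L^1$. Third, at finite $p/n$ we identify the mean denoiser but not the law of its fluctuations. Fourth, Corollary 5.1 keeps $d_x$ fixed. For large $d_x$, a cooled sampler leaves the typical set of the data, where our estimates give no control.

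# Appendix

## A Notation and conventions

Operators act separately on each output coordinate. Complex inner products are linear in the second argument. The universal function $\Psi$ may change from line to line. In Appendix B, $c$ and $C$ are positive universal constants, and $X\lesssim X'$ means $X\le(2+1/\nu)^CX'$.

A law has Poincaré constant $C_P$ if $\operatorname{Var}G\le C_P\,\mathbb E\|\nabla G\|_2^2$ for all locally Lipschitz $G$. We use three standard facts (Bakry et al., 2014, Ch. 4). The standard Gaussian has constant one. A product law has the largest constant of its factors. Finally, every 1-Lipschitz $G$ satisfies $\mathbb P(|G-\mathbb EG|>s)\le Ce^{-cs/\sqrt{C_P}}$.

## B Proofs for general features

### B.1 Lipschitz features (proof of Lemma 3.1)

Let $G=\langle b,\phi\rangle$, which is $\Lambda\|b\|$-Lipschitz. The Gaussian Poincaré inequality gives $\eta^2\le h\Lambda^2$.

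The map $(w,\epsilon)\mapsto z$ is 1-Lipschitz, so $z$ has Poincaré constant at most $C_P$ in each mixture component $k$. Applying the inequality to $G^2$ gives
$$
\mathbb E_kG^4\le(\mathbb E_kG^2)^2+4C_P\Lambda^2\|b\|^2\,\mathbb E_kG^2 .
$$
Average over $k$, using $\mathbb E_kG^2\le\mathbb EG^2/\pi_{\min}$. The constraint in the definition of $\omega$ implies $n\mathbb EG^2\le1$ and $4\|b\|^2\,n\mathbb EG^2\le1$, which gives the claim. ∎

### B.2 Exact identities

**The Gibbs side.** The sampler makes no step before $\mathbf e_\nu$ with probability $\rho_\nu(w)$. By the memoryless property,
$$
g^\nu=\rho_\nu x+(1-\rho_\nu)\mathsf Pf^\nu .
$$
The corresponding Neumann series converges in $L^2$ because $\rho_\nu\ge\nu/(1+\nu)$. Define
$$
D=\rho_\nu\mathsf P+(I-\mathsf P),\qquad e^\circ=D(x-f^\nu),\qquad Y=x-f_{\rm init}.
$$
Then
$$
e^\circ=g^\nu-f^\nu,\qquad \mathsf Be^\circ=0,\qquad V^\nu=\langle Y,e^\circ\rangle=\langle x-f^\nu,D(x-f^\nu)\rangle. \tag{B.1}
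$$
Consequently, every square-integrable $f(z)$ satisfies
$$
\langle x-f,D(x-f)\rangle=V^\nu+\|D^{1/2}(f-f^\nu)\|^2. \tag{B.2}
$$

**The training side.** Let $\Phi_w:\mathcal H\to L^2(\pi_w)$ send $b$ to $\langle b,\phi\rangle$, so that $\|\Phi_w\|_{\rm HS}\le1$. Write $\Phi_i=\Phi_{w_i}$ and
$$
Q=\Big(\sum_{i=1}^n\Phi_i^*\Phi_i+\nu\Big)^{-1},\qquad \Gamma=\Phi_wQ\Phi_w^*,\qquad M=(I+\Gamma)^{-1}.
$$
Let $\hat A$ be the ridge solution, and let $\hat A_+$ be the solution after adding the test pair $w_0=w$. Let $e=Y-\Phi_w\hat A_+$ be the training residual of the added pair. Subtracting the two normal equations gives
$$
\hat A_+=\hat A+Q\Phi_w^*e,\qquad x-\hat f^\nu=(I+\Gamma)e. \tag{B.3}
$$
By the Woodbury identity, $M$ is the $(0,0)$ block of $\nu(\mathbf K+\nu)^{-1}$. Hence $\rho_\nu(w)=\mathbb E_{\mathcal D}\langle1,M1\rangle$.

The vector of all $n+1$ residuals is $\nu(\mathbf K+\nu)^{-1}$ applied to the vector of labels $Y$. By exchangeability, there is a measure $\mathfrak m$ on $[0,\infty)$, of mass at most one, such that
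$$
V_+:=\langle Y,e\rangle=\int\frac\nu{\nu+\xi}\,d\mathfrak m,\qquad
\|e\|^2=\int\Big|\frac\nu{\nu+\xi}\Big|^2d\mathfrak m. \tag{B.4}
$$
In particular, $\|e\|\le1$ and $\|x-\hat f^\nu\|\le1+1/\nu$ for $\nu>0$. Identities (B.3) and (B.4) also hold for complex $\nu\notin(-\infty,0]$.

### B.3 The response to one pair

**Lemma B.1.** *For $\nu>0$ and every $w$, as operators on $L^2(\pi_w)$, $\mathbb E_{\mathcal D}\|M-D\|_{\rm op}^2\lesssim\varepsilon^2$.*

*Proof.* Put $\bar\phi=\Phi_w^*1$ and $\gamma=\langle\bar\phi,Q\bar\phi\rangle$. We have $\mathsf P\Gamma\mathsf P=\gamma\mathsf P$ and $\|(I-\mathsf P)\Phi_w\|_{\rm op}\le\eta$. Therefore
$$
\|M-(I+\gamma\mathsf P)^{-1}\|_{\rm op}\le\|\Gamma-\gamma\mathsf P\|_{\rm op}\le2\eta/\nu .
$$
This also gives $|\rho_\nu(w)-\mathbb E(1+\gamma)^{-1}|\le2\eta/\nu$. It remains to prove $\operatorname{Var}\gamma\lesssim\omega^2$.

Let $Q'$ be $Q$ with $w_n$ omitted, and let $b=Q'\bar\phi$. By Woodbury, $0\le\langle\bar\phi,Q'\bar\phi\rangle-\gamma\le\|\Phi_nb\|^2$. The Efron–Stein inequality, Jensen's inequality and the definition of $\omega$ give
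$$
\operatorname{Var}\gamma\le n\,\mathbb E\|\Phi_nb\|^4\le\omega^2\,\mathbb E\big(\nu^{-2}+n\,\mathbb E_{w_n}\|\Phi_nb\|^2\big)^2 .
$$
It thus suffices to show $\mathbb E[U_j^2U_k^2]\lesssim n^{-2}$, where $j,k$ index two fresh pairs and $U_j=\|\Phi_jb\|\le1/\nu$.

Let $R$ be $Q'$ with both fresh pairs added, so that $R$ involves $n+1$ exchangeable pairs. For indices among these, put $u_i=\|\Phi_iR\bar\phi\|$ and $\chi_{ii'}=\|\Phi_iR\Phi_{i'}^*\|_{\rm HS}$. Since $R\,(\sum_i\Phi_i^*\Phi_i)R\preceq\nu^{-1}I$,
$$
\sum_iu_i^2\le1/\nu,\qquad \sum_{i'}\chi_{ii'}^2\le1/\nu. \tag{B.5}
$$

Let $\Phi_{jk}$ stack $\Phi_j$ and $\Phi_k$. The two forms of the resolvent identity give
$$
\Phi_{jk}b=(I+\Phi_{jk}Q'\Phi_{jk}^*)\,\Phi_{jk}R\bar\phi,\qquad
(I-\Phi_jR\Phi_j^*)\,\Phi_jb=\Phi_jR\bar\phi+\Phi_jR\Phi_k^*\,\Phi_kb .
$$
The first gives $U_k\lesssim\max(u_j,u_k)$. By Woodbury, $I-\Phi_jR\Phi_j^*\succeq\frac{\nu}{1+\nu}I$, so the second gives $U_j\lesssim u_j+\chi_{jk}$. Use these two bounds when $u_j\le u_k$, and exchange $j$ and $k$ otherwise. In both cases,
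$$
U_j^2U_k^2\lesssim u_j^2u_k^2+\chi_{jk}^2(u_j^2+u_k^2).
$$
By (B.5), the right side sums to at most $3/\nu^2$ over all ordered pairs of distinct indices. By exchangeability, its expectation is at most $3/(\nu n)^2$. ∎

### B.4 The mean ridge estimator

Put $\bar f^\nu=\mathbb E_{\mathcal D}\hat f^\nu$ and $\bar e=\mathbb E_{\mathcal D}e$.

**Lemma B.2.** *For $\nu>0$, both $\|D(\bar f^\nu-f^\nu)\|$ and $\|\bar e-e^\circ\|$ are at most $\alpha_\nu+(2+1/\nu)^C\varepsilon$.*

*Proof.* By (B.3),
$$
\zeta:=\bar e-D(x-\bar f^\nu)=\mathbb E_{\mathcal D}\big[(M-D)(x-\hat f^\nu)\big].
$$
Apply Cauchy–Schwarz at fixed $w$. Since Lemma B.1 is uniform in $w$, we obtain $\|\zeta\|\lesssim\varepsilon$.

Let $\Phi:\mathcal H\to L^2(w,z)$ send $b$ to $\langle b,\phi\rangle$. The normal equation and exchangeability give $\nu\,\mathbb E\hat A_+=(n+1)\Phi^*\bar e$. Combining this with (B.3),
$$
\nu\,\mathbb E\hat A=n\Phi^*\bar e+Z,\qquad Z=\mathbb E\big[(I-\nu Q)\Phi_w^*e\big],\qquad |Z|\le1 .
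$$

Let $A^\circ$ minimize $\langle x-f_A,D(x-f_A)\rangle+\frac\nu n|A|^2$, so that $\nu A^\circ=n\Phi^*D(x-f_{A^\circ})$. Subtract the two equations and pair with $H=\mathbb E\hat A-A^\circ$:
$$
\langle\Phi H,D\Phi H\rangle+\frac\nu n|H|^2=\langle\Phi H,\zeta\rangle+\frac1n\langle H,Z\rangle .
$$
Since $D\succeq\frac\nu{1+\nu}I$, the square root of the left side is at most $\sqrt{1+1/\nu}\,\|\zeta\|+(n\nu)^{-1/2}\lesssim\varepsilon$.

By (B.2) and $D\preceq I$, we also have $\|D^{1/2}(f_{A^\circ}-f^\nu)\|\le\alpha_\nu$. As $\bar f^\nu=f_{A^\circ}+\Phi H$, the first bound follows. The second follows from $\bar e-e^\circ=\zeta-D(\bar f^\nu-f^\nu)$. ∎

### B.5 From ridge to training time

Let $\Omega=\{\nu\ne0:|\arg\nu|<5\pi/6\}$ and $\Omega_\tau=\Omega\cap\{|\nu|>1/(2\tau)\}$. Let $\mathcal C$ be the upward-oriented contour formed by the rays $\arg\nu=\pm3\pi/4$, $|\nu|\ge1/\tau$, and the circular arc joining them through $1/\tau$. Define
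$$
\mathcal I_sG=\frac1{2\pi i}\int_{\mathcal C}e^{\nu s}G(\nu)\,\frac{d\nu}\nu .
$$

**Lemma B.3.** *Let $G$ be holomorphic on $\Omega_\tau$ with values in a Hilbert space. Suppose $\|G\|\le C$ and $\int_1^2\|G(s/\tau)\|\,ds\le\delta'$. Then $\|\mathcal I_\tau G\|$ and $\|\mathcal I_{2\tau}G\|$ are at most $\Psi(\delta')$. So are $\|G(\nu)\|$ and $\|\nu G'(\nu)\|$ for $\nu\in[1/\tau,2/\tau]$.*

*Proof.* Rescaling and pairing with a unit vector reduce the claim to $\tau=1$ and scalar $G$. All four quantities are uniformly bounded. If the claim failed, one of them would stay away from zero along a bounded sequence $G_j$ with $\int_1^2|G_j|\to0$.

By Montel's theorem, a subsequence converges locally uniformly. Its limit vanishes on $[1,2]$, hence everywhere. The derivatives then tend to zero locally uniformly, and the contour integrals tend to zero by dominated convergence. This is a contradiction. ∎

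We use the following form of Laplace inversion (Arendt et al., 2011, Theorem 2.6.1, together with uniqueness of the transform). Let $G_s$ be continuous and exponentially bounded for $s\ge0$. If its transform $G(\nu)=\nu\int_0^\infty e^{-\nu s}G_s\,ds$ extends holomorphically to $\Omega$ with $\|G(\nu)\|=O(1+1/|\nu|)$, then $G_s=\mathcal I_sG$.

By the spectral theorem, the transforms of $\hat f_s$ and $\hat L_{s/2}$ are $\hat f^\nu$ and $\hat V^\nu$. By definition, those of $f_s$ and $L_{s/2}$ are $f^\nu$ and $V^\nu$. To check the regularity of $g_s$, note that $\Delta_w$ has density $k_w(s)=\int\xi e^{-s\xi}\mu_w(d\xi)\le1$ on $(0,\infty)$. The sampler therefore does not explode, and
$$
g_s=\mathbb P(\Delta_w>s)\,x+\int_0^sk_w(s')\,Sg_{s-s'}\,ds' .
$$
Iterating this equation shows that $g_s$ is continuous in $L^2$, with $\|g_s\|\le e^s\|x\|$.

It remains to establish bounds in the sector. From now on, put
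$$
\rho=\rho_{1/\tau}(w),\qquad \underline\rho=\min\big\{\rho,\ (1+\|\Gamma_{1/\tau}\|_{\rm op})^{-1}\big\}.
$$
The two terms in the minimum are the smallest eigenvalues of $D_{1/\tau}$ and $M_{1/\tau}$. Hence
$$
\underline\rho\ge\frac1{1+\tau},\qquad 0\le\rho-\underline\rho\le\|M_{1/\tau}-D_{1/\tau}\|_{\rm op}. \tag{B.6}
$$

**Lemma B.4.** *The function $f^\nu$ extends holomorphically to $\Omega$. There, $\|e\|,\|e^\circ\|\le C$ and $\|x-f^\nu\|,\|x-\hat f^\nu\|\le C(1+1/|\nu|)$. If $\delta\le1$, then on $\Omega_\tau$,*
$$
\|\rho(x-f^\nu)\|+\|\underline\rho(x-\hat f^\nu)\|+\|\rho(x-\bar f^\nu)\|\le C .
$$

*Proof.* For $\nu\in\Omega$ and $\xi\ge0$, we have $|\nu+\xi|\ge c(|\nu|+\xi)$. The argument of $\nu/(\nu+\xi)$ lies between $0$ and $\arg\nu$. With $\iota=e^{-i(\arg\nu)/2}$, it follows that
$$
c\rho_{|\nu|}\le\operatorname{Re}(\iota\rho_\nu)\le|\rho_\nu|\le C\rho_{|\nu|},\qquad \operatorname{Re}\iota\ge c .
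$$
Hence, for every $G\in L^2(w,z)$,
$$
\operatorname{Re}\,\iota\langle G,D_\nu G\rangle\ge c\,\langle G,D_{|\nu|}G\rangle\ge c'\|D_\nu G\|^2 .
$$
By Lax–Milgram, $\mathsf BD_\nu$ is invertible on functions of $z$. Thus $f^\nu=(\mathsf BD_\nu)^{-1}\mathsf B(\rho_\nu x)$ is holomorphic, and $\mathsf Be^\circ=0$ throughout $\Omega$. Taking $G=x-f^\nu$ gives $c'\|e^\circ\|^2\le|\langle Y,e^\circ\rangle|$, so $\|e^\circ\|\le C$. Both bounds on $x-f^\nu$ follow, since $\rho_{|\nu|}\ge|\nu|/(1+|\nu|)$ on $\Omega$ and $\rho_{|\nu|}\ge\rho/2$ on $\Omega_\tau$.

Next, (B.4) gives $\|e\|\le C$. We have $\|\Gamma_\nu\|_{\rm op}\le C/|\nu|$ on $\Omega$. On $\Omega_\tau$, the ratio $(\xi+1/\tau)/|\xi+\nu|$ is at most $C$, so $\|\Gamma_\nu\|_{\rm op}\le C\|\Gamma_{1/\tau}\|_{\rm op}$. Both bounds on $x-\hat f^\nu$ now follow from (B.3).

Finally, (B.6), Lemma B.1 and Cauchy–Schwarz at fixed $w$ give
$$
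\|\rho(x-\bar f^\nu)\|\le\|\underline\rho(x-\hat f^\nu)\|+(2+\tau)^C\varepsilon\,\|x-\hat f^\nu\|.
$$
This is at most $C$ once the exponent in the definition of $\delta$ is large enough. ∎

### B.6 Proof of Theorem 4.1

Throughout, real values of $\nu$ range over $[1/\tau,2/\tau]$. Each function to which we apply Lemma B.3 is bounded on $\Omega_\tau$, by Lemma B.4 and, for $\mathbb E\hat V^\nu$, by the spectral theorem.

**Part (a).** Since $\rho\le\rho_\nu\le1$, the function $G(\nu)=\rho(\bar f^\nu-f^\nu)$ satisfies $\|G(\nu)\|\le\|D(\bar f^\nu-f^\nu)\|$. Lemmas B.2 and B.3 bound $G(1/\tau)$ and $\mathcal I_\tau G=\rho(\mathbb E_{\mathcal D}\hat f_\tau-f_\tau)$ by $\Psi(\delta)$.

**Part (b).** By (B.1) and (B.4), $|V_+-V^\nu|\le\|\bar e-e^\circ\|$. The numbers $(n+1)V_+$ and $n\,\mathbb E\hat V^\nu$ are the expected minima of the unnormalized ridge objectives with $n+1$ and $n$ pairs. Their difference lies in $[0,\|x-\hat f^\nu\|^2]$, so $|V_+-\mathbb E\hat V^\nu|\lesssim1/n$. Now apply Lemmas B.2 and B.3 to $G=\mathbb E\hat V^\nu-V^\nu$, for which $\mathcal I_{2\tau}G=\mathbb E\hat L_\tau-L_\tau$.

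**Part (c).** By (B.4), $\|e\|^2=V_+-\nu\,\partial_\nu V_+$. Differentiating the last expression in (B.1) and using $\mathsf Be^\circ=0$ gives $\partial_\nu V^\nu=\mathbb E[\partial_\nu\rho_\nu\,|x-\mathsf Pf^\nu|^2]$. Therefore
$$
V^\nu-\nu\,\partial_\nu V^\nu-\|e^\circ\|^2
=\mathbb E\big[(\rho_\nu-\nu\,\partial_\nu\rho_\nu-\rho_\nu^2)\,|x-\mathsf Pf^\nu|^2\big]=\sigma_\nu^2 .
$$
Apply Lemma B.3 to $V_+-V^\nu$ and to $\bar e-e^\circ$. Since
$$
\|e-e^\circ\|^2=\|e\|^2-\|e^\circ\|^2-2\langle\bar e-e^\circ,e^\circ\rangle,
$$
we obtain $\big|\|e-e^\circ\|-\sigma_\nu\big|\le\Psi(\delta)$.

By (B.3), $M(\hat f^\nu-f^\nu)=(M-D)(x-f^\nu)+e^\circ-e$. Lemma B.1 bounds the first term, so
$$
\big|\,\|M(\hat f^\nu-f^\nu)\|-\sigma_\nu\big|\le\Psi(\delta).
$$
As $M\preceq I$, this proves the lower bound in (c).

As $M\succeq\underline\rho I$, it also gives $\|\underline\rho(\hat f^\nu-f^\nu)\|\le\sigma_\nu+\Psi(\delta)$. Lemma B.3 then yields $\|\underline\rho(\hat f-f)\|\le\Psi(\delta+\bar\sigma)$ for both estimators. By (B.6) and Lemma B.1,
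$$
\|\hat f-f\|\le(1+\tau)\|\underline\rho(\hat f-f)\|,\qquad
\mathbb E[\rho|\hat f-f|]\le\|\underline\rho(\hat f-f)\|+(2+\tau)^C\varepsilon\,\|\hat f-f\| .
$$
These give the upper bound in (c). ∎

## C Proofs for random features

By Appendix A, $\|\tilde z\|_2\to1$ in every $L^k$, and $\mathbb P(\|\tilde z\|_2<1/2)=O(e^{-c\sqrt d})$. Linear forms $\langle b,z\rangle$ with $\|b\|_2=1$ have bounded moments of every order. Let $\cos$ denote the cosine of the angle between two vectors. For inputs from independent pairs, it follows that
$$
\mathbb E\langle\tilde z,\tilde z'\rangle^2=O(1/d),\qquad \mathbb E\cos^{2\ell+2}(\tilde z,\tilde z')=O(d^{-\ell-1})=o(1/n). \tag{C.1}
$$
For two independent noisings of the same pair, $\cos(\tilde z,\tilde z')\to q$ in probability.

### C.1 The clock (proof of Theorem 4.2(a))

Write $n$ for $n+1$, and let $\mathbb E_W$ average over $W$ at fixed data. Error terms are in probability over the data. Let $\varphi_j=\varrho(\langle W_j,\tilde z\rangle)$, viewed in $\bigoplus_iL^2(\pi_{w_i})$. Then $\|\varphi_j\|^2\le n$ and $\mathbf K=p^{-1}\sum_j\varphi_j\otimes\varphi_j$.

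Put $R=(\mathbf K+\nu)^{-1}$, let $R_1$ omit the first feature, and set $q_1=\langle\varphi_1,R_1\varphi_1\rangle/p\le n/(p\nu)$.

**Concentration over the weights.** Let $\hat C=n^{-1}\sum_i\mathbb E_{\pi_{w_i}}\tilde z\tilde z^\top$. By (C.1), $\mathbb E\|\hat C\|_{\rm HS}^2=O(1/n+1/d)$. For fixed $b$, Cauchy–Schwarz gives
$$
\|\nabla_{W_j}\langle b,\varphi_j\rangle\|^2\le\operatorname{Lip}(\varrho)^2\,n\,\|\hat C\|_{\rm op}\|b\|^2 .
$$
Since $\sum_j\langle Rb,\varphi_j\rangle^2\le p\|b\|^2/\nu$, we obtain
$$
\|\nabla_W\langle b,Rb\rangle\|^2\le4\operatorname{Lip}(\varrho)^2\,\frac n{p\nu^3}\,\|\hat C\|_{\rm op}\|b\|^4 .
$$
These two bounds also control the gradient of $q_1$, in $W_1$ and in the other rows respectively. By the Gaussian Poincaré inequality, $q_1$ and all $\langle\mathbf 1_i,R\mathbf 1_i\rangle$ have variance $O(\|\hat C\|_{\rm op})=o(1)$ over $W$.

**Reduction to infinite width.** Put $\bar{\mathbf K}=\mathbb E_W\mathbf K$, $\vartheta=1/(1+\mathbb E_Wq_1)$ and $\bar R=(\vartheta\bar{\mathbf K}+\nu)^{-1}$. Using $R\varphi_1=R_1\varphi_1/(1+q_1)$,
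$$
\mathbb E_WR-\bar R=\mathbb E_W[R-R_1]\,\vartheta\bar{\mathbf K}\bar R
+\mathbb E_W\Big[\Big(\vartheta-\frac1{1+q_1}\Big)R_1\varphi_1\otimes\varphi_1\Big]\bar R .
$$
The trace norm of the right side is at most $\nu^{-1}+n\nu^{-2}\,\mathbb E_W|q_1-\mathbb E_Wq_1|=o(n)$.

Let $\tilde\nu=\nu/\vartheta$, which stays in a compact subset of $(0,\infty)$. Since $p^{-1}\mathbb E_W\operatorname{tr}(I-\nu R)=\mathbb E_W[q_1/(1+q_1)]$, we get
$$
1-\frac\nu{\tilde\nu}=\frac1p\operatorname{tr}\big[\bar{\mathbf K}(\bar{\mathbf K}+\tilde\nu)^{-1}\big]+o(1). \tag{C.2}
$$

**The infinite-width kernel.** Let $\kappa_k(\varsigma)$ be the Hermite coefficients of $\varrho(\varsigma\,\cdot)$. As a sequence in $k$, they have $\ell^2$ norm at most one and depend continuously on $\varsigma$ in that norm. By Mehler's formula, $\bar{\mathbf K}$ has kernel
$$
\sum_{k\ge0}\kappa_k(\|\tilde z\|_2)\,\kappa_k(\|\tilde z'\|_2)\cos^k(\tilde z,\tilde z').
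$$
Split it into the positive semidefinite parts $\mathbf K_{\le\ell}$ and $\mathbf K_{>\ell}$. The first has rank $O(d^\ell)=o(n)$.

The kernel of the second is bounded by $|\cos|^{\ell+1}$. It converges in probability to $v_{\rm c}$ on two noisings of one pair, and to $v_{\rm c}+v_{\rm n}$ at $z=z'$. With $\mathbf P=\sum_i\mathbf 1_i\otimes\mathbf 1_i$, (C.1) and bounded convergence give
$$
\|\mathbf K_{>\ell}-v_{\rm c}\mathbf P\|_{\rm HS}^2=o(n),\qquad \operatorname{tr}\mathbf K_{>\ell}=n(v_{\rm c}+v_{\rm n})+o(n).
$$
Replacing $\bar{\mathbf K}$ by $\mathbf K_{>\ell}$ changes the resolvent at $\tilde\nu$ by $o(n)$ in trace norm. Replacing $\mathbf K_{>\ell}$ by $v_{\rm c}\mathbf P$ changes it by $o(\sqrt n)$ in Hilbert–Schmidt norm. Together with the previous two steps, this gives
$$
\frac1n\sum_i\mathbb E_W\Big|\nu\langle\mathbf 1_i,R\mathbf 1_i\rangle-\frac{\tilde\nu}{\tilde\nu+v_{\rm c}}\Big|=o(1). \tag{C.3}
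$$

Since $\|\mathbf K_{>\ell}\|_{\rm HS}=O(\sqrt n)$, the trace in (C.2) equals $\operatorname{tr}[\mathbf K_{>\ell}(v_{\rm c}\mathbf P+\tilde\nu)^{-1}]+o(n)$. Hence
$$
1=\frac\nu{\tilde\nu}+\frac1r\Big(\frac{v_{\rm c}}{v_{\rm c}+\tilde\nu}+\frac{v_{\rm n}}{\tilde\nu}\Big)+o(1).
$$
The main term on the right is strictly decreasing in $\tilde\nu$, so $\tilde\nu$ converges to the unique root. Substituting $\rho=\tilde\nu/(\tilde\nu+v_{\rm c})$ gives (3). For $r=\infty$, the root is $\nu$. Finally, (C.3), exchangeability and Jensen's inequality give $\mathbb E|\rho_\nu(w)-\rho(\nu)|\to0$. ∎

### C.2 The denoiser (proof of Theorem 4.2(b) and (c))

Since $p\gg d$, we have $\|W\|_{\rm op}\le2\sqrt p$ with probability tending to one. Then $\phi$ is $O(d^{-1/2})$-Lipschitz, and $\varepsilon\to0$ by Lemma 3.1.

**Replacing the clock.** The averages of $\mu_w$ over $w$ and $W$ have mean at most one, so they are tight. By part (a), they converge weakly to a probability measure $\mu$ with $\rho(\nu)=\int\frac\nu{\nu+\xi}\,d\mu$. Under the constant clock $\mu$, the step count is independent of the chain. The denoisers in (2) are then the $F_N$ of the theorem.

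Write $F=F_{\mathrm{Geo}(\rho(\nu))}$. Applying (B.1) to both clocks gives
$$
\mathsf BD(f^\nu-F)=\mathsf B\big[(\rho_\nu-\rho(\nu))(x-\mathsf PF)\big].
$$
Conditional expectations contract $L^4$, so $\mathbb E|x-\mathsf PF|^4\le16\,\mathbb E|x|^4=O(1)$. By part (a), $\|f^\nu-F\|\to0$, and the two values of $V^\nu$ also agree in the limit. The bounds on $f^\nu$ and $e^\circ$ in Lemma B.4 hold for any clock with mean at most one. Lemma B.3 therefore transfers both conclusions to $f_\tau$ and $L_\tau$.

If $r=\infty$, then $\mu$ is the point mass at $v_{\rm c}$. In that case the renewal process is Poisson, and $\sigma_\nu\to0$ by the same fourth-moment bound.

**Approximation.** Up to a bounded factor, each term in $\mathrm{Pol}(\ell,J)$ has the form $d^{k/2}\langle b,\tilde z\rangle^k$ with $\|b\|_2=1$. Take the row of weights
$$
A_j=\frac{d^{k/2}H_k(\langle W_j,b\rangle)}{\kappa_k\sqrt p},\qquad j=1,\dots,p .
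$$
Its expected squared norm is $d^k/\kappa_k^2=o(n)$. Over $W$, its output at $z$ has variance at most $d^k/(\kappa_k^2p)=o(1)$ and mean
$$
\frac{\kappa_k(\|\tilde z\|_2)}{\kappa_k\|\tilde z\|_2^k}\;d^{k/2}\langle b,\tilde z\rangle^k .
$$
On $\{\|\tilde z\|_2\ge1/2\}$, the prefactor is bounded and tends to one in probability. On the complement, which has probability $O(e^{-c\sqrt d})$, the mean is $O(d^{k/2})$. Thus the output approximates the term in $L^2$, uniformly in $b$. Summing at most $J$ terms per coordinate gives $\alpha_\nu\le\beta_\ell+o_{\mathbb P}(1)$.

Both $\alpha_\nu$ and $\sigma_\nu$ are bounded on $[1/\tau,2/\tau]$. Hence $\delta\le\beta_\ell+o_{\mathbb P}(1)$, and $\bar\sigma=o_{\mathbb P}(1)$ when $r=\infty$. Now apply Theorem 4.1. The errors are bounded in $L^2$ at fixed $\tau$, so part (a) lets us replace the weight $\rho_\nu(w)$ by $\rho(\nu)$ in the $L^1$ bounds. If $\beta_\ell=0$, the $L^2$ statements follow from Theorem 4.1 and $\rho_\nu\ge1/(1+\tau)$. ∎

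### C.3 Examples (proof of Lemma 4.3)

In case (a), Proposition 4.6(c) gives
$$
F_{\mathrm{Geo}(\rho)}=By+a\rho\Sigma(hI+a^2\rho\Sigma)^{-1}(x_t-aBy).
$$
This map is linear, with operator norm bounded uniformly in $d$ and $\rho$.

In case (b), independence implies that each block of $F_{\mathrm{Geo}(\rho)}$ is the corresponding denoiser for $P^\circ$, applied to that block of the input. By the spectral theorem, this one-block denoiser extends to an $L^2$-continuous function of $\rho\in[0,1]$. The family is therefore relatively compact. A noised block has an exponential moment, so polynomials are dense in its $L^2$ space, and they approximate the family uniformly. Every polynomial is a linear combination of powers of linear forms of no greater degree. Hence $\beta_\ell\to0$. ∎

## D Proofs for the limiting denoiser

### D.1 Proof of Proposition 4.4

If $Sg=g$, then $\|\mathsf Bg\|=\|g\|$, so $g(w)$ almost surely equals a function of $z$. Given $y$, the law of $(x,x_t)$ is equivalent to the product of its marginals, because the Gaussian density is positive. Hence $g$ is a function of $y$. The vector $x^\circ=x-\mathbb E[x\mid y]$ is orthogonal to all such functions, so $\mathfrak s(\{1\})=0$.

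Both projections fix functions of $y$ and preserve conditional means given $y$. Thus $F_N=\mathbb E[x\mid y]+\mathsf B\psi(S)x^\circ$ and $\mathrm{ME}(F_N)=0$. The other two identities follow from $\|\mathsf Bg\|^2=\langle g,Sg\rangle$ and the orthogonality of $x-f_\star$ to functions of $z$. For $\theta<1$, $\psi(\theta)$ decreases as $N$ increases stochastically, and it tends to zero as $N\to\infty$. Dominated convergence gives the limit. ∎

### D.2 Proof of Proposition 4.5

Since $Tx_t=af_\star$, we have $hs_\star=(T-I)x_t$ and $hs_N=\mathbb E[T^{N+1}-I]x_t$. Telescoping gives the first identity.

Let $s^\circ(w)=\nabla_x\log p(x\mid y)$. Integration by parts gives $as_\star=\mathsf Bs^\circ$. For a bounded continuous function $G$,
$$
\|\mathsf Bs^\circ-s^\circ\|\le\|G(x_t,y)-s^\circ\|\longrightarrow\|G(x,y)-s^\circ\|\qquad(t\to0).
$$
Such functions are dense in $L^2(P_{xy})$, so $\|\mathsf Bs^\circ-s^\circ\|\to0$.

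Since $\mathsf Ps^\circ=s^\circ$, induction gives $\|T^k\mathsf Bs^\circ-s^\circ\|\le(k+1)\|\mathsf Bs^\circ-s^\circ\|$. The left side is also at most $2\|s^\circ\|$. Sum against $\mathbb P(N\ge k)$, whose total over $k\ge0$ is $1+\mathbb EN$, and apply dominated convergence. ∎

### D.3 Proof of Proposition 4.6

**(a)** Here $\psi(\theta)=e^{-u(1-\theta)}$, and (2) gives
$$
L(u)=\int(1-\theta)\,e^{-2u(1-\theta)}\,d\mathfrak s .
$$
As $\mathfrak s$ has no atom at one, $2\int_u^\infty L=\int e^{-2u(1-\theta)}d\mathfrak s$. Subtracting $L(u)$ leaves $\int\theta\psi^2\,d\mathfrak s$, which is the prediction variance.

**(b)** By (B.2),
$$
V(\rho)=\min_{f(z)}\big\{\rho\,\|x-\mathsf Pf\|^2+\|f-\mathsf Pf\|^2\big\},
$$
which is nondecreasing in $\rho$. Appending independent randomness to $y$ does not change the $x$-component of the chain, so it does not change $V$. Passing to a function of the enlarged condition restricts the minimum to a smaller class.

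**(c)** On an eigendirection of $\Sigma$ with eigenvalue $\varsigma$, the component of $x^\circ$ has variance $\varsigma$. It is an eigenfunction of $S$ with eigenvalue $\theta=a^2\varsigma/(h+a^2\varsigma)$. Since $\psi(\theta)=\rho/(1-(1-\rho)\theta)$,
$$
\psi(\theta)\,\frac{a\varsigma}{h+a^2\varsigma}=\frac{a\rho\varsigma}{h+a^2\rho\varsigma},\qquad
(1-\theta)\,\psi(\theta)\,\varsigma=\frac{h\rho\varsigma}{h+a^2\rho\varsigma}.
$$
The first expression is the gain of $F_{\mathrm{Geo}(\rho)}$ in this direction, and it equals the true gain at variance $\rho\varsigma$. Averaging the second over directions gives $V(\rho)=\int(1-\theta)\psi\,d\mathfrak s$. ∎

### D.4 Proof of Corollary 5.1

Here $q=1$, so $v_{\rm c}$ does not depend on $t$. Also $\rho(1/\tau)=1/(1+u)$ does not depend on $\ell$. By Theorem 4.2(c) and Lemma 4.3(b), at each diffusion time $\hat f-F_{\mathrm{Poi}(u)}\to0$ in probability under the law of $(x_t,y)$.

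Call the sampler that uses $F_{\mathrm{Poi}(u)}$ the reference sampler. Given $y$, each of its states before the final output has a Lebesgue density and is independent of the trained models. The joint law of such a state and $y$ thus has a density with respect to the law of $(x_t,y)$. This density depends only on the first block of coordinates, and not on $d$ or $\ell$. Hence the convergence in probability also holds at the reference states.

Couple the two samplers maximally at each step. When their states agree, the next states disagree with probability at most $C\min\{1,|\hat f-F_{\mathrm{Poi}(u)}|\}$, where $C$ depends only on the sampler. A union bound over the finitely many steps shows that the last states agree with probability tending to one. Their denoised outputs then differ by $o_{\mathbb P}(1)$.

For the second claim, Proposition 4.4 gives $F_{\mathrm{Poi}(u)}\to\mathbb E[x\mid y]$ at each diffusion time as $u\to\infty$. Repeat the argument with the reference denoiser $\mathbb E[x\mid y]$, whose sampler returns $\mathbb E[x\mid y]$. ∎
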